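# The Counterfactual Cost of Conformal Decisions: Tight Trade-offs Between Replays and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch form of Conformal Decision Theory replays every calibration episode under decisions that were never taken. We determine how much of this work is necessary. We consider bounded monotone losses with a zero-loss fallback, a fixed risk level, and a sufficiently large finite menu of decisions. For $n$ i.i.d. episodes collected in $r$ rounds, of which $c$ may be replayed, we find the minimax calibration error up to constants. The full-information error $n^{-1/2}$ requires order $n$ replays with one round, $n^{2/3}$ with two, and $n^{6/11}$ with three. The requirement falls to $\sqrt n$ after $\log_4\log n$ rounds and no further. The matching algorithm keeps the finite-sample risk guarantee of the batch method for all exchangeable episodes.

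## I. Introduction

A conformal predictor can check every candidate prediction set against one observed label. A decision-maker usually has no such shortcut. To learn what a bolder planner would have done in a crowd, someone must rebuild the scene and run that planner in it.

Lekeufack et al. [1] meet this obstacle in the batch version of Conformal Decision Theory. Their rule, based on conformal risk control [2], needs the loss of all $n$ episodes at each candidate decision. With $m$ candidates, binary search uses about $n\log_2 m$ counterfactual evaluations. They leave open how to reduce this cost while keeping a formal guarantee. Calibrating on a subsample of $c$ episodes is valid, but raises the error from $n^{-1/2}$ to $c^{-1/2}$. Can the episodes that are never replayed make up the difference?

They can, provided some are collected after the replays. The idea is to

> *use **replayed** episodes to put the decisions on a known scale, and **deployed** episodes to locate the target on that scale.*

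We make three contributions, for monotone losses with a zero-loss fallback.

- We prove a lower bound for every calibrator with $n$ episodes, $c$ replays and $r$ rounds, on menus of size at least $120(n+1)^{r+1}$. With data logged in one round, subsampling is already optimal up to constants.
- We give a calibrator that matches this bound with no logarithmic loss, uniformly in $r$. Its error bound is for i.i.d. episodes, and its risk guarantee needs only exchangeability.
- We deduce that, on such menus, error $O(n^{-1/2})$ costs $\Theta(n^{\gamma_r})$ replays, where
$$\gamma_r=\frac{4^{r-1}+2}{2\cdot4^{r-1}+1}=1,\ \tfrac23,\ \tfrac6{11},\ \tfrac{22}{43},\ \ldots\ \longrightarrow\ \tfrac12 .$$

## II. Related Work

**Calibration Without Counterfactuals.** The online controller of [1] uses only realized losses, but it bounds their running average rather than the risk of a final decision. Conformal policy control [3] and the method of Zheng and Jin [4] reweight logged data. They rely on overlap between the logging and target policies, which we do not assume.

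**Quantiles from Threshold Queries.** With binary losses and no replays, our problem is noisy binary search. Its optimal error under fully sequential sampling is of order $\sqrt{\log m/n}$ [5], [6], and we adopt its error criterion. Aamand et al. [7] treat private versions and separate adaptive from nonadaptive protocols. Two stages reach the parametric rate under smoothness or location-model assumptions [8], [9]. These works observe each sample once. We know of no earlier minimax trade-off between such observations, fully observed samples and rounds.

**Borrowed Techniques.** Using data points as pivots and estimating their ranks from later data appears in random-order streaming [10]. Restricting to a band of sample ranks comes from selection algorithms [11]. Random tie-breaking is standard in conformal prediction [12]. Our round-by-round change of measure follows the style of lower bounds for batched bandits [13], [14]. The three-point instance used for the $1/c$ term also appears in [7].

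## III. Calibration with Limited Counterfactuals

The decisions are indexed by $\lambda\in\{0,\dots,m\}$, from most conservative to most aggressive. Episode $i$ has a nondecreasing *loss curve* $L_i(\lambda)\in[0,1]$, written $\mathcal L(D_i(\lambda))$ in [1]. We assume a fallback with $L_i(0)=0$, such as declining to trade, and set $L_i(m+1)=1$ by convention. The risk level is $\varepsilon\in(0,1)$, and $\theta=\min(\varepsilon,1-\varepsilon)$.

**Definition 1 (Calibrator).** An *$(n,c,r)$-calibrator* is a randomized procedure with $r$ rounds. In each round it opens a group of new episodes, commits to a value $\lambda_i$ for each, and then observes the losses $L_i(\lambda_i)$. After any round it may *replay* opened episodes, evaluating their curves adaptively at further values. Each such evaluation is *counterfactual*. It opens at most $n$ episodes, replays at most $c$ distinct ones, and outputs $\hat\lambda$.

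The batch rule of [1] is an $(n,n,1)$-calibrator. Its guarantee $\mathbb E L_{n+1}(\hat\lambda)\le\varepsilon$ can also be met by always choosing the fallback, so we need a measure of accuracy. For i.i.d. episodes with risk $R(\lambda)=\mathbb E L_1(\lambda)$, let
$$\operatorname{err}(\lambda)=\max\{R(\lambda)-\varepsilon,\ \varepsilon-R(\lambda+1),\ 0\}.$$
This is small when $\lambda$ is nearly safe and no bolder decision is safe with room to spare.

The answer is expressed through
$$w_1=c^{-1/2},\qquad w_{j+1}=\Big(\frac{w_j}{nc}\Big)^{1/4},\qquad \rho_j=\frac1{\sqrt n}+\frac1c+w_j. \tag{1}$$
Solving the recursion, with $q=4^{1-r}$,
$$w_r=(nc)^{-1/3}\Big(\frac{n^2}{c}\Big)^{q/6}=\frac1{\sqrt n}\Big(\frac{n^{\gamma_r}}{c}\Big)^{(2+q)/6}. \tag{2}$$

For intuition, suppose the target is known to within $w$ in risk, and a round spreads its episodes over $g$ decisions in that window. Each risk is measured to within $\sqrt{g/n}$. The replayed episodes interpolate between neighboring decisions to within $\sqrt{w/(gc)}$. Balancing the two gives the recursion in (1).

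## IV. Theory & Calibration Algorithm

Throughout, $1\le c\le n$ and $r\ge1$ are integers. The letter $C$ denotes a universal constant that may change from line to line.

### A. The Lower Bound

**Theorem 1 (Necessary Replays).** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon<\infty$ with the following property. If $m\ge120(n+1)^{r+1}$, then for every $(n,c,r)$-calibrator there is an i.i.d. law of binary loss curves under which*
$$\mathbb E\operatorname{err}(\hat\lambda)\ge\rho_r/C_\varepsilon .$$
*This remains true if $c$ bounds only the expected number of replayed episodes under each i.i.d. law.*

*Proof.* We may let a replay reveal the whole curve. Given the history, an opened but unreplayed episode then has its original law conditioned on its one observed loss. It suffices to prove each of the three terms of $\rho_r$ separately. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and
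$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}\le\frac{4(p-p')^2}{\theta}\quad\text{for }p'\in[\tfrac\theta2,1-\tfrac\theta2]. \tag{3}$$

*The term $n^{-1/2}$.* Let $L(1)\sim\mathrm{Ber}(\varepsilon\pm\delta)$ with $\delta=\theta/(4\sqrt n)$, and let $L(\lambda)=1$ for $\lambda\ge2$. By (3), the two laws of $n$ curves are within total variation $1/2$. Under the plus sign every $\lambda\ge1$ has error at least $\delta$, and under the minus sign $\lambda=0$ does. One of the laws therefore gives expected error at least $\delta/4$.

*The term $1/c$.* Let $\delta=\theta/(8c)$ and draw $v$ uniformly from $\{1,\dots,m-1\}$. Each episode is independently *low*, *middle* or *high*, with probabilities $\varepsilon-\delta$, $2\delta$ and $1-\varepsilon-\delta$. Its curve is $\mathbf 1\{\lambda>S\}$ with $S=0$, $v$ or $m$, respectively. Every output other than $v$ has error $\delta$.

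Given $v$ and the history, an unreplayed episode is middle with probability at most $2\delta/\theta$. So the probability of ever replaying a middle episode is at most $2\delta c/\theta=1/4$.

Now fix the calibrator's random seed and all episode types, and consider those $v$ for which no middle episode is replayed. The replayed curves do not depend on $v$. The losses in a round depend only on the position of $v$ among at most $n$ committed values. Hence these $v$ produce at most $(n+1)^r$ different outputs, and
$$\mathbb P(\hat\lambda=v)\le\frac14+\frac{(n+1)^r}{m-1}\le\frac12 .$$
Some $v$ gives expected error at least $\delta/2$.

*The term $w_r$.* We reduce from the following game. Let $J=[\varepsilon-\theta/2,\varepsilon+\theta/2]$. Let $\mathcal F$ consist of the distribution functions on $[0,1]$ with density in $[1/2,3/2]$ that satisfy $F(x)=x$ outside the interior of $J$. In round 1, a *learner* receives $N=\lceil40c/\theta\rceil$ independent samples from an unknown $F\in\mathcal F$. In each of rounds $2,\dots,r$ it chooses points $x\in J$ and then sees independent $\mathrm{Ber}(F(x))$ answers. It makes at most $n$ queries in total and outputs $\hat x\in J$.

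Define
$$\alpha_j=\frac{2^{j-r}}{12},\qquad \delta_1=\alpha_1\sqrt{\frac{\theta}{4N}},\qquad \delta_{j+1}=\Big(\frac{\theta\alpha_{j+1}^5\delta_j}{2nN}\Big)^{1/4}. \tag{4}$$
Comparing (1) and (4) gives
$$\log\frac{w_r}{\delta_r}=4^{1-r}\log\frac{2\sqrt{N/c}}{\alpha_1\sqrt\theta}+\sum_{j=2}^r4^{j-r-1}\log\frac{2N/c}{\theta\alpha_j^5}.$$
Since $\log(1/\alpha_j)$ is linear in $r-j$, the right side is bounded in terms of $\theta$ alone. If $\delta_r<\max(n^{-1/2},1/N)$, the first two terms of $\rho_r$ already dominate $w_r$. Assume otherwise.

Take $M=\lceil4\sqrt n\rceil+1$ equally spaced points $y_1<\dots<y_M$ in $J$, including its endpoints. The menu contains the $20n$ disjoint blocks $\{bM+1,\dots,bM+M\}$, for $0\le b<20n$. Given $b$ and $X\sim F$, define a curve that is $0$ below block $b$, is $1$ above it, and satisfies
$$L(bM+i)=\mathbf 1\{X\le y_i\}.$$
Set $\hat x=y_i$ if $\hat\lambda=bM+i$, and $\hat x=y_1$ if $\hat\lambda$ is outside the block. Then
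$$|F(\hat x)-\varepsilon|\le\operatorname{err}(\hat\lambda)+\delta_r/4. \tag{5}$$
For $i<M$ this holds because $F(y_{i+1})-F(y_i)\le1/(4\sqrt n)$. Every other output has error at least $\theta/2$, which bounds the left side.

The learner draws $b$ uniformly and simulates the calibrator on this instance. It gives up, with an arbitrary output, if a first-round value falls in block $b$. This has probability at most $1/20$. Losses outside the block are known, and a later loss inside the block costs one query.

To simulate a replay, the learner scans its unused samples until one agrees with the episode's observed loss. This gives the correct conditional law. Each sample agrees with probability at least $\theta/2$, so the expected number needed in total is at most $2c/\theta$. The learner gives up if it needs more than $N$, which has probability at most $1/20$.

By Lemma 1.1 below, some $F$ makes the left side of (5) at least $\delta_r/2$ with probability at least $1/4$. Averaged over $b$, the calibrator's error is then at least $\delta_r/4$ with probability at least $1/4-1/10$. The same holds for some fixed $b$. ∎

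**Lemma 1.1.** *If $\delta_r\ge\max(n^{-1/2},1/N)$, then for every learner some $F\in\mathcal F$ satisfies $\mathbb P_F(|F(\hat x)-\varepsilon|\ge\delta_r/2)\ge1/4$.*

*Proof.* Put $\ell_j=N\delta_j^2/\alpha_j^2$ and $Q_j=\theta\alpha_j^2/\delta_j^2$. Since $nN\delta_r^3\ge1$, reading (4) backwards gives $\delta_j\ge\delta_r$ for all $j$. Therefore
$$\frac{\ell_j}{\delta_j}=\frac{N\delta_j}{\alpha_j^2}\ge2,\qquad \frac{\delta_j}{\ell_{j+1}}=\frac{2n\delta_{j+1}^2}{\theta\alpha_{j+1}^3}\ge2. \tag{6}$$

We construct $F_j\in\mathcal F$ and intervals $I_j=[x_j-2\ell_j,x_j+2\ell_j]\subseteq J$ such that:

- (a) $F_j(x)=\varepsilon+x-x_j$ on $I_j$;
- (b) $\mathbb P_{F_j}(B_j)\le4\alpha_j$, where $B_j$ is the event that more than $Q_j$ queries from rounds $2,\dots,j$ lie in $I_j$.

For $j=1$, take $F_1(x)=x$ and $x_1=\varepsilon$. Then $I_1=J$ and $B_1$ is empty.

*A perturbation that is hard to detect.* Suppose (a) and (b) hold at $j$. Let $T_j$ equal $1$ within distance $\ell_j$ of $x_j$, vanish outside $I_j$, and be linear in between. For $|u|\le\delta_j$, the function $F'=F_j+uT_j$ belongs to $\mathcal F$ by (6). We claim that the laws of the history through round $j$, including the seed, satisfy
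$$\mathrm{TV}(\mathbb P_{F_j},\mathbb P_{F'})\le6\alpha_j. \tag{7}$$

Stop the learner before any round that would bring its number of queries in $I_j$ above $Q_j$. Each initial sample contributes divergence at most $\int(uT_j')^2\le2\delta_j^2/\ell_j$, by the $\chi^2$ bound on KL. Queries outside $I_j$ contribute nothing. By (3) and the chain rule, the stopped histories have divergence at most
$$2N\delta_j^2/\ell_j+4Q_j\delta_j^2/\theta=6\alpha_j^2 .$$
Their total variation is thus at most $2\alpha_j$. Stopping changes nothing off $B_j$, so every event $E$ in this history satisfies
$$\mathbb P_{F'}(E)\ge\mathbb P_{F_j}(E\setminus B_j)-2\alpha_j\ge\mathbb P_{F_j}(E)-6\alpha_j .$$
This proves (7).

*Moving the target away from the queries.* Let $j<r$. If $x_{j+1}$ is uniform on $[x_j-\delta_j,x_j+\delta_j]$, any fixed point lies in $I_{j+1}$ with probability at most $2\ell_{j+1}/\delta_j$. So for some fixed $x_{j+1}$, the expected number of queries in $I_{j+1}$ under $F_j$ is at most $2n\ell_{j+1}/\delta_j$. By Markov's inequality and (4),
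$$\mathbb P_{F_j}(B_{j+1})\le\frac{2n\ell_{j+1}}{\delta_jQ_{j+1}}=\alpha_{j+1}.$$

Set $F_{j+1}=F_j+(x_j-x_{j+1})T_j$. By (6), $\delta_j+2\ell_{j+1}\le\ell_j$. Hence $T_j=1$ on $I_{j+1}$, and (a) holds. The queries of round $j+1$ are determined by the history through round $j$, so (7) applies to $B_{j+1}$. It gives $\mathbb P_{F_{j+1}}(B_{j+1})\le\alpha_{j+1}+6\alpha_j=4\alpha_{j+1}$, which is (b).

*The final test.* By (7), the complete histories under $F_r$ and $F'=F_r+\delta_rT_r$ are within total variation $1/2$. If $|F_r(x)-\varepsilon|<\delta_r/2$, then $T_r(x)=1$ and $F'(x)-\varepsilon>\delta_r/2$. No output succeeds under both laws, so one of them has failure probability at least $1/4$. ∎

### B. A Matching Calibrator

**Theorem 2 (Sufficient Replays).** *For every $\varepsilon\in(0,1)$ and $m\ge1$ there is an $(n,c,r)$-calibrator with the following properties.*

1. *If $L_1,\dots,L_{n+1}$ are exchangeable, then $\mathbb E L_{n+1}(\hat\lambda)\le\varepsilon\le\mathbb E L_{n+1}(\hat\lambda+1)$.*
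2. *If they are i.i.d., then $\mathbb E\operatorname{err}(\hat\lambda)\le C\rho_r$.*
3. *The expected number of counterfactual evaluations is at most $C\big(c+c^{2/3}\log(m+1)\big)$.*

*Proof.* If $c=1$ or $n<4$, then $\rho_r\ge1/2$. In that case output $m$ with probability $\varepsilon$ and $0$ otherwise. In the remaining cases, replace $c$ by $\min(c,\lfloor n/2\rfloor)$ and $r$ by $\min(r,\lfloor\log_2n\rfloor)$. By (2), this changes $\rho_r$ by a bounded factor.

*From losses to comparisons.* Draw independent uniforms $\xi_i,\tau_i$ on $(0,1)$, and set
$$S_i=\max\{\lambda:L_i(\lambda)\le\xi_i\},\qquad Z_i=(S_i,\tau_i).$$
Then $S_i<\lambda$ exactly when $L_i(\lambda)>\xi_i$. Order the $Z_i$ lexicographically. Once $Z_p$ is known, one evaluation of $L_i$ decides whether $Z_i<Z_p$: evaluate at $S_p+1$ if $\tau_i<\tau_p$, and at $S_p$ otherwise. The value at $m+1$ is known without evaluation.

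Round 1 opens $c$ *pilot* episodes at arbitrary decisions. Only these are ever replayed. Write $Z_{(1)}<\dots<Z_{(c)}$ for their order statistics. Let $K=c+1$, and add $Z_{(0)}=(0,0)$ and $Z_{(K)}=(m,1)$. To *probe* rank $k$ is to open a new episode and use its one deployed decision to compare it with $Z_{(k)}$.

*The search.* Given a target $a\in(0,1)$, let
$$\mathcal B=\{k\in\{0,\dots,K\}:|k-ca|\le c^{2/3}\},\qquad k_1=\lfloor ca\rfloor .$$
Round $j=2,\dots,r$ proceeds as follows.

1. Set $n_j=\lfloor2^{j-r-2}n\rfloor$, $W=K\rho_{j-1}$ and $h=1+\lfloor K^2/n_j+4K\sqrt{W/n_j}\rfloor$.
2. Form a grid that thins out away from the current estimate:
$$P=\mathcal B\cap\bigcup_{t=0}^\infty\{k_{j-1}+32^th\,i:\ i\in\mathbb Z,\ |i|\le2^{-t}W/h\}.$$
3. Probe each $k\in P$ exactly $s=\lfloor n_j/|P|\rfloor$ times. Let $\hat p_k$ be the fraction of these episodes below $Z_{(k)}$, and let $Y_k=K(\hat p_k-a)$.
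4. Choose $k^\circ\in P$ minimizing $|Y_k|$. Let $k_j$ be the point of $\mathcal B$ nearest to $k^\circ-Y_{k^\circ}$. Break ties toward the smaller rank.

The search returns $\hat k=k_r$. For $a=0$ or $a=1$ it simply returns $0$ or $K$. The output $\hat\lambda$ is the first coordinate of $Z_{(\hat k)}$.

At most $c+\sum_jn_j\le n$ episodes are opened. Since $W\le3K\le K^2$, we have
$$|P|\le1+4W/h<1+\sqrt{Wn_j}/K\le1+n_j .$$
Thus $s\ge1$ and
$$K^2/s\le2K^2|P|/n_j\le2h. \tag{8}$$

*Risk.* Under exchangeability, the relative order of $Z_1,\dots,Z_{n+1}$ is uniformly random. The rank $\hat k$ depends only on the relative order of the first $n$. We may therefore analyze it with the $Z_i$ replaced by independent uniforms $U_i$, where $U_{(0)}=0$ and $U_{(K)}=1$. In particular,
$$\mathbb P(Z_{n+1}<Z_{(\hat k)})=\mathbb EU_{(\hat k)}=:\beta(a).$$
This is a finite sum over orderings and depends only on $(n,c,r,a)$.

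Lemma 2.1 below gives $\mathbb E|U_{(\hat k)}-a|\le\eta:=C\rho_r$ for every $a$. Put $a_-=\max(\varepsilon-\eta,0)$ and $a_+=\min(\varepsilon+\eta,1)$, so that $\beta(a_-)\le\varepsilon\le\beta(a_+)$. The calibrator chooses between these targets with an independent coin, weighted to make $\mathbb EU_{(\hat k)}=\varepsilon$. Since $\xi_{n+1}$ is independent of $(L_{n+1},\hat\lambda)$,
$$\mathbb EL_{n+1}(\hat\lambda)=\mathbb P(S_{n+1}<\hat\lambda)\le\mathbb P(Z_{n+1}<Z_{(\hat k)})\le\mathbb P(S_{n+1}\le\hat\lambda)=\mathbb EL_{n+1}(\hat\lambda+1).$$
The middle probability equals $\varepsilon$, which proves part 1.

*Error.* For i.i.d. episodes, $R(\lambda)=\mathbb P(S_i<\lambda)$. The variables
$$U_i=R(S_i)+\tau_i\big(R(S_i+1)-R(S_i)\big)$$
are independent uniforms in the same order as the $Z_i$. Also $U_{(\hat k)}\in[R(\hat\lambda),R(\hat\lambda+1)]$. Hence $\mathbb E\operatorname{err}(\hat\lambda)\le\mathbb E|U_{(\hat k)}-\varepsilon|\le2\eta$.

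*Cost.* The search needs $Z_{(k)}$ only for $k\in\mathcal B$. Two runs of randomized quickselect [15] identify the pilot episodes with these ranks, using $O(c)$ comparisons and $O(\log c)$ pivots in expectation. Use binary search to find $S_i$ for each pivot and for the at most $2c^{2/3}+1$ selected episodes. Each search costs at most $\lceil\log_2(m+1)\rceil$ evaluations, and each comparison with a pivot costs at most one. ∎

**Lemma 2.1.** *In the uniform model, $\mathbb E|U_{(\hat k)}-a|\le C\rho_r$ for all $a\in[0,1]$.*

*Proof.* The endpoints are immediate, so let $0<a<1$. Define
$$\kappa=\#\{i\le c:U_i\le a\},\qquad D_k=K(U_{(k)}-a)-(k-\kappa).$$
Let $G$ be the event $\kappa\in\mathcal B$. By Hoeffding's inequality, $G$ fails with probability at most $2\exp(-2c^{1/3})\le C/c$. We track $e_j=\mathbb E[|k_j-\kappa|\mathbf 1_G]$.

*Controlling all probes in a round.* Fix round $j$, and put $d_k=1+|k-\kappa|/h$ and
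$$\Delta_k=Y_k-(k-\kappa)=D_k+K(\hat p_k-U_{(k)}),\qquad A=1+\max_{k\in P}\frac{|\Delta_k|}{\sqrt h\,d_k^{2/3}}.$$
We claim that $\mathbb EA^6\le C$. Lemma 2.2 below handles $D_k$. Given the pilot and the earlier rounds, $K(\hat p_k-U_{(k)})$ has sixth moment at most $Ch^3$, by Hoeffding's inequality and (8). The points of $P$ are at least $h$ apart, so $\sum_{k\in P}d_k^{-4}\le C$. Bounding the maximum of the sixth powers by their sum proves the claim.

*Progress in one round.* Work on $G$, and write $X=|k_{j-1}-\kappa|$. Take the least $t\ge0$ with $X\le16^tW$. Level $t$ of the grid has a point $k^*$ between $k_{j-1}$ and $\kappa$, within $32^th$ of $\kappa$. This point lies in $\mathcal B$, and
$$d_{k^*}\le1+32^t\le33(1+X/W)^{5/4}.$$
From $|Y_{k^\circ}|\le|Y_{k^*}|$ and $h\ge1$ we get
$$d_{k^\circ}\le d_{k^*}+Ad_{k^*}^{2/3}+Ad_{k^\circ}^{2/3},$$
and therefore $d_{k^\circ}\le\max(2d_{k^*},64A^3)$. Since $k^\circ-Y_{k^\circ}=\kappa-\Delta_{k^\circ}$,
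$$|k_j-\kappa|\le\tfrac12+|\Delta_{k^\circ}|\le\tfrac12+\sqrt h\,\big(17A(1+X/W)^{5/6}+16A^3\big).$$
Hölder's inequality with exponents $6$ and $6/5$ now gives
$$e_j\le C\sqrt h\,(1+e_{j-1}/W)^{5/6}. \tag{9}$$

*Combining the rounds.* Let $f=n^{-1/2}+1/c$. Since $1/(nc)\le f^3$, we have $(\rho_{j-1}/(nc))^{1/4}\le f+w_j=\rho_j$. Using $n_j\ge2^{j-r-3}n$,
$$\frac{\sqrt h}K\le\frac1K+\frac1{\sqrt{n_j}}+2\Big(\frac{\rho_{j-1}}{Kn_j}\Big)^{1/4}\le C\,2^{(r-j)/2}\rho_j .$$
Set $z_j=1+e_j/(K\rho_j)$. Then (9) gives $z_j\le C\,2^{(r-j)/2}z_{j-1}^{5/6}$. Also $z_1\le3$, because $e_1\le1+\sqrt c/2$. Hence
$$\log z_r\le\log3+\sum_{t\ge0}(5/6)^t(\log C+t).$$
This bound is universal, so $e_r\le CK\rho_r$.

Finally, Lemma 2.2 with $h=1$ and Young's inequality give
$$K|U_{(k_r)}-a|\le|k_r-\kappa|+A_1(1+|k_r-\kappa|)^{2/3}\le2(1+|k_r-\kappa|)+A_1^3 .$$
Take expectations on $G$, and bound $|U_{(k_r)}-a|$ by $1$ off $G$. ∎

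**Lemma 2.2.** *For each $h\ge1$ there is a random variable $A_h$ with $\mathbb EA_h^6\le C$ such that, for all $0\le k\le K$,*
$$|D_k|\le A_h\sqrt h\,(1+|k-\kappa|/h)^{2/3}.$$

*Proof.* For $u\in[0,1]$, let $\Gamma(u)=\#\{i\le c:U_i\le u\}$ and
$$\zeta(u)=2+|\Gamma(u)-\Gamma(a)-c(u-a)|.$$
Then $|D_k|\le\zeta(U_{(k)})$.

Fix $H\ge1$. Let $\nu$ count the pilot points in $I=[a-H/K,a+H/K]\cap[0,1]$. It is binomial with mean at most $2H$, so Bernstein's inequality gives $\|\nu-\mathbb E\nu\|_{18}\le C\sqrt H$. Given $\nu$, these points are uniform on $I$. Let $\omega$ be the largest deviation of their empirical distribution function from the uniform one, with $\omega=0$ if $\nu=0$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\mathbb P(\sqrt\nu\,\omega>z\mid\nu)\le2e^{-2z^2}$. Since $\sup_I\zeta\le2+2\nu\omega+|\nu-\mathbb E\nu|$, we obtain $\|\sup_I\zeta\|_{18}\le C\sqrt H$.

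Put $y(u)=1+K|u-a|/h$ and
$$V=1+\sup_u\frac{\zeta(u)}{\sqrt h\,y(u)^{2/3}}.$$
Splitting into the ranges $2^t\le y(u)<2^{t+1}$ gives $\|V\|_{18}\le1+C\sum_{t\ge0}2^{t/2-2t/3}\le C$.

With $d_k=1+|k-\kappa|/h$, the value $y=y(U_{(k)})$ satisfies $y\le d_k+|D_k|/h\le d_k+Vy^{2/3}$. Hence $y\le\max(2d_k,8V^3)\le8V^3d_k$. The lemma follows with $A_h=4V^3$. ∎

**Remark 1.** Computing $\beta$ is needed only for the second inequality in part 1 of Theorem 2. Always using the target $a_-$ preserves the risk guarantee and parts 2 and 3.

### C. The Cost of Full Accuracy

**Corollary 3.** *Fix $\varepsilon$ and let $m\ge120(n+1)^{r+1}$. The following hold with constants independent of $r$.*

1. *Expected error $O(n^{-1/2})$ under every i.i.d. law is attainable if and only if $c=\Omega(n^{\gamma_r})$.*
2. *With $c=\Theta(\sqrt n)$, it is attainable if and only if $r\ge\log_4\log n-O(1)$.*
3. *If also $\log m\le n^{1/6}$, the least worst-case expected number of counterfactual evaluations that attains it is $\Theta(n^{\gamma_r})$.*

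*In each case the attaining calibrator controls risk under exchangeability.*

*Proof.* By Theorems 1 and 2, the minimax error is of order $\rho_r$. Part 1 follows from (2) and $\gamma_r\ge1/2$. Part 2 follows because $\gamma_r-\tfrac12=3q/(4+2q)$ with $q=4^{1-r}$. For part 3, each replayed episode costs at least one evaluation, so Theorem 1 gives the lower bound. Theorem 2 with $c=\lceil n^{\gamma_r}\rceil$ gives the upper bound, since $\log m\le c^{1/3}$. ∎

## V. Discussion & Conclusion

On large menus, the room for improving the batch method of [1] depends on how its data are collected. From a log gathered in one round, full accuracy requires replaying a constant fraction of the episodes. One further round of deployment reduces that fraction to order $n^{-1/3}$. More rounds reduce it to order $n^{-1/2}$, and the risk guarantee is kept throughout.

These results are worst-case statements, and we have neither optimized the constants nor run experiments. The hard instances have risk curves with long flat stretches and steep rises. Known smoothness can remove the need for replays, and so can a menu small enough to search in the available rounds. We also do not charge for losses incurred during calibration. Natural next questions are the sharp dependence on $\varepsilon$ when failures are rare, and the corresponding trade-off for smaller menus or non-monotone losses.
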